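# The Limiting Shape of t-SNE on Large Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limiting behavior of the t-SNE iterations on large data sets with sparse affinities. We first show that, once neighboring data points lie close together in the map, the iterations follow a repulsion flow that does not involve the data. We then solve the long-time problem for this flow. From every initial law with finite variance and entropy, the map expands to radius $\sqrt{3t}$, where $t$ is the number of iterations times the step size divided by the sample size, and the rescaled map converges. The limit always has density $\frac2\pi(1-|x|^2)_+$, the Barenblatt profile of the porous medium equation. The theory applies to PCA initialization at every perplexity $o(n)$, and to random initialization followed by early exaggeration. In this regime the outline and density of a t-SNE plot are universal, the gaps between clusters close, and clusters that overlap at the start are not separated. The sample size is taken large first, and $t$ may grow slowly with it.

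## 1. Introduction

The t-SNE algorithm of van der Maaten and Hinton (2008) is a standard way to view a high-dimensional data set. The picture that a user sees is an iterate of gradient descent, taken after a short early exaggeration stage and a long embedding stage. To interpret the picture, one has to know what the embedding stage does.

Cai and Ma (2022) identified early exaggeration with a power iteration, and followed the embedding stage for as long as the map has diameter $o(1)$. They observed that this amplification phase gives way to a stabilization phase. They asked what the limiting behavior of the map is in that phase, and how many iterations are needed.

This paper answers the first question for large samples with sparse affinities, and gives a lower bound for the second. The size of the map keeps growing, at an explicit rate. Its shape converges, and the limiting density does not depend on the data.

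### 1.1 The t-SNE Iterations

Given $X_1,\dots,X_n\in\mathbb R^p$, set $p_{ii}=0$ and, for $i\ne j$,
$$p_{ij}=\frac{p_{i|j}+p_{j|i}}{2n},\qquad p_{j|i}\propto\exp\big(-|X_i-X_j|^2/2\tau_i^2\big).$$
The bandwidth $\tau_i$ is chosen so that $p_{\cdot|i}$ has Shannon entropy $\log\kappa$, where $\kappa$ is the perplexity. For a map $y_1,\dots,y_n\in\mathbb R^2$, let
$$w(z)=\frac1{1+|z|^2},\qquad w_{ij}=w(y_i-y_j),\qquad q_{ij}=\frac{w_{ij}}{\sum_{l\neq m}w_{lm}}.$$
The loss is $\mathrm{KL}=\sum_{i\ne j}p_{ij}\log(p_{ij}/q_{ij})$. As in Cai and Ma (2022), we study gradient descent without momentum:
$$y_i^{(k+1)}=y_i^{(k)}+h\sum_{j\ne i}\big(\alpha_kp_{ij}-q^{(k)}_{ij}\big)w^{(k)}_{ij}\big(y_j^{(k)}-y_i^{(k)}\big).\tag{1}$$
Here $h$ is the step size and $\alpha_k\ge0$ is the exaggeration, equal to 1 in the embedding stage. The iteration preserves the mean, so all maps are taken to be centered. The normalized step, the elapsed time and the accumulated exaggeration are
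$$\eta=h/n,\qquad t_k=k\eta,\qquad S_k=\eta\sum_{j<k}\alpha_j .$$

### 1.2 Main Results and Our Contribution

Let $\mathfrak B$ be the probability law on the unit disc with density $\frac2\pi(1-|x|^2)$. Our contributions are as follows.

- We show, for every affinity matrix, that a map in which neighbors are close evolves by a data-free flow. This holds through the amplification phase and on to arbitrarily large diameters (Theorem 2).
- We prove that the flow, divided by $\sqrt{3t}$, converges to a map with law $\mathfrak B$. Finite variance and finite entropy are the only assumptions (Theorem 3). This is the main mathematical result.
- We deduce the limiting shape of the t-SNE map and its loss up to $o(1)$ (Theorem 4), and verify the hypotheses for PCA and random initialization (Corollaries 6 and 7).

**Practical implications.** In the regime of these results, a plot should be read with three facts in mind.

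- Its round outline, its radius and its overall density are produced by the algorithm and carry no information about the data.
- Gaps between clusters are transient. Clusters that have not been collapsed to points swell until together they fill one disc.
- At any fixed resolution, the embedding stage only deforms the plane. Separation of clusters must come from the initialization or from early exaggeration.

### 1.3 Related Work

Linderman and Steinerberger (2019) and Arora et al. (2018) analyzed early exaggeration on clustered data. The analysis of the embedding stage by Cai and Ma (2022) is the closest to ours. For fixed $n$, Jeong and Wu (2024) gave conditions under which the gradient flow stays bounded, and Weinkove (2024) bounded its diameter by $Ct^{1/4}$ for positive affinities, with $C$ depending on $n$ and the data. Both use an identity for the second moment that we also use. Bergam et al. (2026) and Li and Mossel (2026) established limitations of stationary points and minimizers.

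Large-sample results have mostly concerned the loss. Auffinger and Fletcher (2023) treated minimizers at perplexity proportional to $n$. Murray and Pickarski (2024) observed that at smaller perplexity the attraction energy of a fixed smooth map vanishes; Theorem 2 is a dynamical form of their observation. Calder et al. (2026) showed that the repulsion energy of a dilated smooth map is governed by the squared $L^2$ norm of its density, and noted that this is the free energy of the porous medium equation. Lu and Calder (2024) discussed a mean-field limit for a variant of t-SNE. Haridas and Murray (2026) used a continuum gradient flow to construct critical points. To our knowledge, no limiting shape of the iterates was known.

For the porous medium equation, convergence to the profile of Barenblatt (1952) is classical (Carrillo and Toscani, 2000; Otto, 2001). Analogues are known for homogeneous Riesz kernels (Caffarelli and Vázquez, 2011), and for smooth kernels with added linear diffusion (Carrillo et al., 2023; Karch and Soga, 2026). Our flow has no scale invariance and no diffusion, and it does not smooth its initial law.

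We borrow four ideas from this area. The coupling argument goes back to Dobrushin (1979). The entropy and commutator estimates are adapted from the finite-time nonlocal-to-local limits of Lions and Mas-Gallic (2001) and Burger and Esposito (2023). Normalization by the second moment follows Carrillo and Toscani (2014). One of our test fields comes from the $H^{-1}$ monotonicity of Brezis (1971).

### 1.4 Notation and Organization

We identify a map with the random vector $Y=y_\iota$, where $\iota$ is uniform on $\{1,\dots,n\}$. The probability space may carry extra randomness, and $\mathbb E$ is taken with the data and the initialization fixed. For any centered random vector $Y$ in $\mathbb R^2$, with independent copy $Y'$, put
$$M=\|Y\|^2=\mathbb E|Y|^2,\qquad Z=\mathbb E\,w(Y-Y'),\qquad \chi=Z^{-1}\mathbb E\,w(Y-Y')^2 .$$
The entropy is $H(Y)=\int\rho\log\rho$ if $Y$ has a density $\rho$, and $+\infty$ otherwise. We write $\|\cdot\|_q$ for Lebesgue norms on $\mathbb R^2$ and $W_2$ for the Wasserstein distance.

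Let $\mathbf L$ be the graph Laplacian with weights $np_{ij}$, and let $0=\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. Its trace is $n$. The attraction energy of a map is
$$A(Y)=\sum_{i,j}p_{ij}\log(1+|y_i-y_j|^2)\le\sum_{i,j}p_{ij}|y_i-y_j|^2=2\langle Y,\mathbf LY\rangle .$$
If $\mathrm{KL}_0$ denotes the loss of the constant map, then
$$\mathrm{KL}=\mathrm{KL}_0+A+\log\frac{nZ-1}{n-1}.\tag{2}$$

Section 2 reduces the iterations to a flow, and Section 3 finds its limit. Sections 4 and 5 give the applications, and Section 6 discusses the scope. Proofs are in the appendices.

## 2. Reduction to a Data-Free Flow

For a centered square-integrable $Y$, define
$$g(z)=z\,w(z)^2,\qquad u_Y(x)=Z^{-1}\,\mathbb E\,g(x-Y'),\qquad U(Y)=u_Y(Y).$$
The *repulsion flow* is the equation
$$\frac{d}{dt}\bar Y_t=U(\bar Y_t).\tag{3}$$
The law $\mu_t$ of $\bar Y_t$ then satisfies $\partial_t\mu=(2Z)^{-1}\operatorname{div}(\mu\,\nabla w*\mu)$.

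**Proposition 1 (The flow).** *For every centered square-integrable $\bar Y_0$, equation (3) has a unique solution for all $t\ge0$. It has the form $\bar Y_t=\Phi_t(\bar Y_0)$, where $\Phi_t$ is a Lipschitz diffeomorphism of the plane that depends only on the law of $\bar Y_0$.*

We assume throughout the usual stability condition on the step size.

> **(T1)** $\eta\le1$, and $\eta\alpha_k\|\mathbf L\|\le1$ for all $k$.

In the next theorem any iterate may be relabeled as iterate 0. The scale $s$ may be arbitrarily small, and $\log(1/s)$ is the duration of the amplification phase.

**Theorem 2 (Data-free dynamics).** *There is an absolute constant $C_0$ with the following property. Let $\bar Y_0$ be centered with $\|\bar Y_0\|\le s\le1$. Let $t_k\le\log(1/s)+T$ with $T\ge0$, and put*
$$\varepsilon=\frac{\|Y^{(0)}-\bar Y_0\|}{s}+\frac{\sqrt{(1+S_k)A(Y^{(0)})}}{s}+\Big(\eta+\frac1n\Big)(1+t_k).\tag{4}$$
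*If (T1) holds and $\varepsilon\le e^{-C_0(1+T)^2}$, then*
$$\|Y^{(k)}-\bar Y_{t_k}\|+A(Y^{(k)})^{1/2}\le e^{C_0(1+T)^2}\varepsilon .$$

Apart from (T1), the data enter only through $A(Y^{(0)})$, which measures how close neighbors are at the start. When $\bar Y_0$ takes one value per cluster and has diameter $o(1)$, the field $U$ reduces to the intercluster repulsion of Cai and Ma (2022).

## 3. Analysis of the Stabilization Phase

**Theorem 3 (Barenblatt limit).** *Let $\bar Y_0$ be centered, with $\|\bar Y_0\|^2\le K$ and $H(\bar Y_0)\le K$. There is a measurable map $\Psi$, determined by the law of $\bar Y_0$, such that $\Psi(\bar Y_0)$ has law $\mathfrak B$ and*
$$\Big\|\frac{\bar Y_t}{\sqrt{3t}}-\Psi(\bar Y_0)\Big\|\le\frac{C_K}{(\log t)^{1/16}}\qquad(t\ge2).$$
*As $t\to\infty$, uniformly over such $\bar Y_0$,*
$$M(\bar Y_t)\sim t,\qquad Z(\bar Y_t)\sim\frac{4\log t}{9t}.$$
*If the law of $\bar Y_0$ is rotation invariant, then*
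$$\Psi(y)=\frac y{|y|}\Big(1-\mathbb P(|\bar Y_0|>|y|)^{1/2}\Big)^{1/2}.\tag{5}$$

Some condition on $\bar Y_0$ is necessary, since atoms remain atoms and a law on a line remains on that line.

The proof has three steps. First, if a wide map has no structure at small scales, then $MZ$ is about $\pi\log M$ times the squared $L^2$ norm of its normalized density. At fixed variance, that norm is minimized by a paraboloid. Second, structure at small scales makes the flow expand area quickly, while the total logarithmic expansion up to time $t$ is only $O(\log t)$. Such structure is therefore absent at most times. Third, at those times the excess of $Z$ over its value for the paraboloid is bounded by a power of the speed at which the shape changes. This inequality, of Łojasiewicz type, forces the shape to travel a finite distance.

Combining the two theorems gives the result for the algorithm.

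**Theorem 4 (Limiting shape of t-SNE).** *Assume (T1). Let $\bar Y_0$ be centered, with $\|\bar Y_0\|\le s\le1$ and $H(\bar Y_0/s)\le K$. Suppose that $T=t_k-\log(1/s)\ge2$, and that $\varepsilon$ in (4) is at most $e^{-C_1T^2}$, where $C_1$ is an absolute constant. Then there is a map $\Psi$, determined by the law of $\bar Y_0$, such that $\Psi(\bar Y_0)$ has law $\mathfrak B$ and*
$$\Big\|\frac{Y^{(k)}}{\sqrt{3T}}-\Psi(\bar Y_0)\Big\|\le\frac{C_K}{(\log T)^{1/16}} .$$
*Moreover, as $T\to\infty$ with $K$ fixed,*
$$\mathrm{KL}(Y^{(k)})=\mathrm{KL}_0-\log T+\log\log T+\log\tfrac49+o(1).\tag{6}$$

**Remark 5 (Number of iterations).** In continuous time, no data set allows a faster decrease than (6). For the gradient flow corresponding to (1), with any affinities and any exaggeration,
$$\dot M=\sum_{i\ne j}(q_{ij}-\alpha p_{ij})(1-w_{ij})\le1 .$$
By (13), (14) and (15) below, every map with $M\le1+t$ has $Z\ge(\frac49-o(1))\log t/t$. So if $M\le1$ initially, (2) shows that the right side of (6), with $T=t$, is a lower bound on the loss for $1\ll t\le n$. Also $\mathrm{KL}_0\ge\log\frac{n-1}{2\kappa}$, because $(p_{ij})$ has Shannon entropy at most $\log(2n\kappa)$. For $\kappa=o(n)$, a bounded loss therefore requires time at least of order $n/\kappa$. This corresponds to $n^2/(h\kappa)$ iterations.

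## 4. Application I: PCA Initialization

Current practice initializes t-SNE with the first two principal components, scaled down by a small constant (Kobak and Linderman, 2021). We make the following assumptions as $n\to\infty$.

> **(C1)** The $X_i$ are independent draws from a fixed law on $\mathbb R^p$, $p\ge2$, with finite variance, and $\kappa=o(n)$.
>
> **(C2)** $y_i^{(0)}=\Pi_n(X_i)$, where $\Pi_n$ may depend on the sample and has bounded Lipschitz constant. The law of $Y^{(0)}$ converges in $W_2$, in probability, to a law $\mu_0$ with finite entropy and second moment at most 1.

PCA satisfies (C2), up to an isometry of the plane, whenever the population principal plane is unique and the projection onto it has finite entropy. It also does so for rotation invariant laws whose planar marginal has finite entropy. Both facts follow from convergence of the empirical law of the data in $W_2$.

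Put $\delta_n=\sum_{i,j}p_{ij}|X_i-X_j|^2$.

**Corollary 6 (Population limit of t-SNE).** *Under (C1), $\delta_n\to0$ in probability, and $\delta_n\le C(\kappa/n)^{2/p}$ if the data have bounded support. Assume also (C2) and (T1), and let $\eta\to0$, $t_k\to t<\infty$ and $S_k\delta_n\to0$ in probability. Then*
$$\frac1n\sum_{i=1}^n\big|y_i^{(k)}-\Phi_t(y_i^{(0)})\big|^2\to0\quad\text{in probability},$$
*where $\Phi_t$ is the flow started from $\mu_0$. As $t\to\infty$, $\Phi_t/\sqrt{3t}$ converges in $L^2(\mu_0)$ to a map $\Psi$ that carries $\mu_0$ to $\mathfrak B$.*

Every bounded exaggeration schedule satisfies $S_k\delta_n\to0$. The limit depends on neither the perplexity nor the schedule. For example, if $\mu_0=N(0,\sigma^2I)$, then (5) gives the output of t-SNE in closed form:
$$y_i^{(k)}\approx\sqrt{3t}\;\frac{y_i^{(0)}}{|y_i^{(0)}|}\Big(1-e^{-|y_i^{(0)}|^2/4\sigma^2}\Big)^{1/2}.$$

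Since $\Phi_t$ is a bijection, the Bayes error for predicting a label from position is the same in the limiting t-SNE plot as in the limiting PCA plot. For instance, concentric spheres in $\mathbb R^p$, $p\ge3$, remain superimposed however far apart their radii are. Cai and Ma (2022) separate such spheres under an eigengap condition, which makes the exaggeration much stronger than is allowed here.

## 5. Application II: Random Initialization

Now draw the initial points independently from $N(0,\sigma^2I)$ and center them. Run $K_0$ steps with exaggeration $\alpha$, followed by steps with exaggeration 1. Put $S=K_0\eta\alpha$. The power iteration of Cai and Ma (2022) is the operator
$$\mathbf W=\Big(\big(1+\tfrac{\eta n}{n-1}\big)\mathbf I-\eta\alpha\mathbf L\Big)^{K_0}$$
on centered vectors, which we extend by zero on constant vectors. Define the diffusion distances $d_{ij}=|\mathbf W(e_i-e_j)|/\bar d$, with $\bar d$ chosen so that $n^{-2}\sum_{i,j}d_{ij}^2=1$.

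> **(R1)** $K_0\eta\le1$, $\eta\log n\to0$, and $\sigma=n^{-c}$ for a constant $c$ such that $K_0n^3\sigma^2\to0$.
>
> **(R2)** $S\gg\log^2n$ and $S\lambda_2\le1$.
>
> **(R3)** $n^{-2}\sum_{i,j}(d_{ij}^2+\vartheta_n^2)^{-1}=O(1)$ for some $\vartheta_n\to0$.

Condition (R2) asks that exaggeration be substantial but stopped early. Condition (R3) says that it has not collapsed the data onto a small set. Here the affinities are treated as fixed.

**Corollary 7 (Random initialization).** *Assume (T1) and (R1)–(R3). Let $s=\|Y^{(K_0)}\|$ and $k=K_0+\lceil(\log(1/s)+T)/\eta\rceil$. For every $\epsilon>0$,*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\;\Pr\Big(W_2\big(\operatorname{law}(Y^{(k)}/\sqrt{3T}),\mathfrak B\big)>\epsilon\Big)=0.\tag{7}$$
*Given the other assumptions, (R3) holds in each of the following cases.*

*(a) The affinity graph has $R\to\infty$ components of comparable sizes, and $S\lambda_{R+1}\gg\log n$.*

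*(b) The weighted affinity graph is vertex transitive, and the number of eigenvalues of $\mathbf L$ below $1/S$ tends to infinity.*

*In case (b), fix in advance any partition of the indices into sets of size proportional to $n$. Then (7) also holds for the points of each set separately.*

In case (a), early exaggeration finds the clusters, and the embedding stage arranges them in the universal disc. In case (b), it stops too soon. Every large cluster is then spread over the whole disc, even if no affinity joins it to the others.

## 6. Discussion

The results describe t-SNE after the map has become large and before the distances between neighbors have done so. Theorem 3 holds for all times, but its transfer to the algorithm is proved only for $T\le c\sqrt{\log(1/\varepsilon)}$. For bounded $h$, this covers any fixed multiple of $n$ iterations. We expect the law to persist for much longer, but have not proved this. For fixed $n$, attraction must eventually matter.

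The transfer also requires a small $h/n$, and does not cover momentum or adaptive gains. In high intrinsic dimension, $\delta_n$ decays slowly, so very large samples may be needed. A bounded number of fully collapsed clusters falls under Theorem 2 but not under Theorem 3. The exponent $1/16$ is unlikely to be optimal.

## Appendix A. Reduction to the Flow

### A.1 Proof of Proposition 1

The matrix $Dg(z)$ is symmetric and even in $z$. Its eigenvalues are $w^2$ and $(1-3|z|^2)w^3$, so its norm is at most 1. Jensen's inequality gives $Z\ge(1+2M)^{-1}$ and $\chi\ge Z$. Using $|z|^2w=1-w$ and $|g|^2\le w(1-w)$, we get
$$\operatorname{Lip}(u_Y)\le1+2M,\qquad 2\langle Y,U(Y)\rangle=1-\chi\le\min(1,2M),\qquad\|U(Y)\|^2\le Z^{-1}-1\le2M.\tag{8}$$

The derivative of $\log Z$ in a direction $V$ is $-4\langle U,V\rangle$. The derivative of $U$ is therefore
$$Z^{-1}\mathbb E'\big[Dg(Y-Y')(V-V')\big]+4\langle U,V\rangle U,$$
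where $\mathbb E'$ averages over the independent copy. Symmetrizing its bilinear form shows that the first operator has norm at most $Z^{-1}$. Hence $\|DU(Y)\|\le1+10M$.

Thus $U$ is Lipschitz on bounded sets of centered vectors, and its values are centered. Since $\dot M\le1$, the solution of (3) is unique and global. The fields $u_{\bar Y_t}$ are smooth with bounded derivatives, locally uniformly in $t$, and $\Phi_t$ is their flow. ∎

### A.2 Proof of Theorem 2

Write (1) as
$$Y^{(j+1)}=Y^{(j)}-\eta\alpha_ja^{(j)}+\eta\theta_jU(Y^{(j)}),\qquad a_i=n\sum_lp_{il}w_{il}(y_i-y_l),\qquad\theta=\frac{Z}{Z-1/n}.$$
Let $t_*=\log(1/s)$. Put $m(t)=s^2e^{2t}$ for $t\le t_*$ and $m(t)=1+t-t_*$ for $t\ge t_*$. By (8), $M(\bar Y_t)\le m(t)$. With $m_j=m(t_j)$, we have $m_j\le\min(1+T,s^2e^{2t_j})$ and $\sum_{j<k}\eta m_j\le(1+T)^2$.

We show by induction that $\Delta_j=\|Y^{(j)}-\bar Y_{t_j}\|$ is at most $m_j^{1/2}$. This holds for $j=0$. While it holds, $M(Y^{(j)})\le4m_j$. Since $n\ge1/\varepsilon$, it follows that $\theta_j-1\le C(1+T)/n$, and that $\theta_ju_{Y^{(j)}}$ has Lipschitz constant at most
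$$\Lambda_j=(1+8m_j)\big(1+C(1+T)/n\big).$$

*The attraction.* By concavity of the logarithm, every displacement $v$ satisfies
$$A(Y+v)\le A(Y)+4\langle a,v\rangle+\sum_{i,l}p_{il}w_{il}|v_i-v_l|^2 .$$
Take $v=-\eta\alpha a+\eta\theta U$, and note that $\sum p_{il}w_{il}|y_i-y_l|^2\le A$. The linear term is at most $-4\eta\alpha\|a\|^2+2\eta\Lambda A$. By $|x+y|^2\le\frac32|x|^2+3|y|^2$ and (T1), the quadratic term is at most $3\eta\alpha\|a\|^2+3\eta^2\Lambda^2A$. Writing $A_j=A(Y^{(j)})$, we obtain
$$A_{j+1}+\eta\alpha_j\|a^{(j)}\|^2\le(1+2\eta\Lambda_j+3\eta^2\Lambda_j^2)A_j .$$
Since $(\eta+1/n)t_k\le1$, the product of the first $j$ factors on the right is at most $e^{2t_j+C(1+T)^2}$. Divide by these products and sum:
$$e^{-2t_j}A_j+\sum_{i<j}\eta\alpha_ie^{-2t_i}\|a^{(i)}\|^2\le e^{C(1+T)^2}A_0 .$$
This gives the claimed bound on $A_k$. By Cauchy–Schwarz, it also gives
$$\sum_{i<j}\eta\alpha_ie^{-t_i}\|a^{(i)}\|\le e^{C(1+T)^2}s\varepsilon .$$

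*The comparison.* One Euler step of (3) has error at most $\eta^2(1+10m_{j+1})(2m_{j+1})^{1/2}$. Therefore
$$\Delta_{j+1}\le(1+\eta+40\eta m_j)\Delta_j+\eta\alpha_j\|a^{(j)}\|+C(1+T)\,\eta\,(\eta+1/n)\,se^{t_j}.$$
Grönwall's inequality gives $\Delta_{j+1}\le e^{C(1+T)^2}\varepsilon\,se^{t_{j+1}}$. Finally, $se^{t_{j+1}}\le e^T\min(1,m_{j+1}^{1/2})$. For large $C_0$, this closes the induction and proves the theorem. ∎

## Appendix B. Long-Time Analysis of the Flow

### B.1 Decomposition over Scales

Sections B.1 and B.2 concern a single centered random vector $Y$ with $M>0$. Let $X=Y/\sqrt M$ have law $\rho$, and put $\Delta=X-X'$. For $r>0$, define
$$\varphi_r(x)=\tfrac{2r}\pi e^{-2r|x|^2},\qquad f_r=\varphi_r*\rho,\qquad N(r)=\|f_r\|_2^2,\qquad J(r)=\|\nabla f_r\|_2^2 .$$
Then $N(r)=\frac r\pi\mathbb Ee^{-r|\Delta|^2}\le r/\pi$. The Fourier transform of $\varphi_r$ is $e^{-|\xi|^2/8r}$. By Plancherel's theorem, $N$ and $J$ are nondecreasing, $N'=J/4r^2$, and
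$$\|f_{r'}-f_r\|_2^2\le N(r')-N(r)\le\frac{J(r')}{4r}\qquad(r<r').\tag{9}$$

Let $\omega(dr)=e^{-r/M}dr/r$ and $\Omega(r)=\omega([r,\infty))$. For $r\le M$ we have $|\Omega(r)-\log(M/r)|\le1$. Define the normalized energy and the normalized rate of area expansion by
$$\mathcal E=MZ,\qquad\mathcal I=M\,\mathbb E\operatorname{div}u_Y(Y).$$
We have $g=-\nabla w/2$, and
$$w(Y-Y')=M^{-1}\!\int_0^\infty e^{-r/M-r|\Delta|^2}dr,\qquad w(Y-Y')^2=M^{-2}\!\int_0^\infty re^{-r/M-r|\Delta|^2}dr .$$
It follows that
$$\mathcal E=\pi\int N\,d\omega,\qquad\mathcal E\chi=\pi\int_0^\infty e^{-r/M}N'(r)\,dr,\qquad2\mathcal E\mathcal I=\pi\int J\,d\omega.\tag{10}$$
In particular $\mathcal I\ge0$. Splitting the integrals at $r$ gives
$$\mathcal E\ge\pi N(r)\Omega(r),\qquad\chi\le\frac{\pi N(r)}{\mathcal E}+\frac{\mathcal I}{2r}\le\frac1{\Omega(r)}+\frac{\mathcal I}{2r}.\tag{11}$$

Put $b=4/(9\pi)$. For $\gamma>0$, let $B_\gamma=\frac\gamma2(R_\gamma^2-|x|^2)_+$, where $R_\gamma^4=4/(\pi\gamma)$. This is a probability density, and $\|B_\gamma\|_2^2=\gamma\int|x|^2B_\gamma=\sqrt{b\gamma}$. Expanding the square shows that every probability density $f$ satisfies
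$$\|f\|_2^2+\gamma\int|x|^2f=2\sqrt{b\gamma}+\|f-B_\gamma\|_2^2+\gamma\int(|x|^2-R_\gamma^2)_+f.\tag{12}$$
This is the classical extremal property of the Epanechnikov kernel. The density $B_b$ has second moment 1, and it is $\mathfrak B$ dilated by $\sqrt3$.

A star marks quantities computed for $\rho=B_b$ with the same $M$. Since $B_b\in H^1$, (9) gives $0\le b-N_*(r)\le C/r$. Hence, for $M\ge2$,
$$\mathcal E_*=\tfrac49\log M+O(1),\qquad\mathcal E_*\chi_*=\tfrac49+O\Big(\frac{\log M}M\Big),\qquad\frac{d\log\mathcal E_*}{d\log M}=\chi_*.\tag{13}$$
The last identity follows by differentiating $\mathcal E_*=\mathbb E[M/(1+M|\Delta|^2)]$.

From now on $\ell$ is large and $|\ell-\log M|\le1$. Set
$$r_0=\ell^6,\qquad\lambda=N(r_0)/b,\qquad\delta=\|\varphi_{r_0}*(\rho-B_b)\|_2+\ell^{-3},\qquad\mathcal F=\log(\mathcal E/\mathcal E_*).$$
The second moment of $f_{r_0}$ is $1+1/(2r_0)$. So (12) with $\gamma=b$, together with (9) for $B_b$, gives
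$$\lambda\ge1-\ell^{-6},\qquad\delta^2\le C\big((\lambda-1)_++\ell^{-6}\big).\tag{14}$$
From (11) at $r_0$ and (13),
$$e^{\mathcal F}\ge\lambda\Big(1-\frac{C\log\ell}\ell\Big),\qquad\chi-\chi_*\le\frac{C\log\ell}{\ell^2}+\frac{\mathcal I}{\ell^6}.\tag{15}$$

**Lemma 8.** *If $\mathcal F\le C_2$, then, with $C$ depending on $C_2$,*
$$\chi-\chi_*\le\frac{C\delta\log\ell}{\ell^2}+\frac{\mathcal I}{\ell^6},\qquad\mathcal F\le\lambda-1+\frac{C\delta\log\ell}\ell+\frac{C\mathcal I}{\ell^6}.$$

*Proof.* By (14) and (15), $\lambda$ and $\delta$ are bounded. For $r\le r_0$,
$$|N(r)^{1/2}-N_*(r)^{1/2}|\le\|\varphi_r*(\rho-B_b)\|_2\le\delta .$$
Thus $|\lambda-1|\le C\delta$, and $|N-\lambda N_*|\le C\delta\min(1,\sqrt r)$ on $(0,r_0]$. For $r\ge r_0$, we have $N(r_0)-\lambda N_*(r)=\lambda(b-N_*(r))=O(1/r)$. Integration gives
$$\pi\int N(r\wedge r_0)\,\omega(dr)=\lambda\mathcal E_*+O(\delta\log\ell).$$
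By (9) and (10), the left side lies between $\mathcal E-\mathcal E\mathcal I/(2r_0)$ and $\mathcal E$.

So $\mathcal E\ge\lambda\mathcal E_*-C\delta\log\ell$. Inserting this in $\chi\le\frac49\lambda/\mathcal E+\mathcal I/(2r_0)$ and using (13) proves the first claim. Likewise $\mathcal E\le\lambda\mathcal E_*+C\delta\log\ell+\mathcal E\mathcal I/(2r_0)$. This proves the second, since $\mathcal F\le\mathcal E/\mathcal E_*-1$. ∎

### B.2 The Key Inequality

Remove from the velocity its component along the dilation:
$$V=U(Y)-\frac{1-\chi}{2M}Y,\qquad D=M\|V\|^2 .$$
Then $\mathbb EV=0$, and $\langle V,Y\rangle=0$ by (8).

**Lemma 9.** *If $\mathcal F\le C_2$, $\mathcal I\le C_2$, $D\le1$ and $\ell$ is large in terms of $C_2$, then*
$$\mathcal F\le C\beta^{9/8},\qquad\text{where }\beta=\sqrt D+1/\ell .$$

*Proof.* Put $f=f_{r_0}$ and $G=N+J$. By (13)–(15), $\mathcal E\asymp\ell$ and $\chi\le\frac12$. By (10), $\int G\,d\omega\le C\ell$. Since $G$ is nondecreasing, $G(r_0)\le C$.

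*Step 1: a virial identity.* Let $\psi$ be a vector field with $|\psi(x)-\psi(y)|\le\Lambda|x-y|^\nu$. We use two cases:

- $\nu=\frac13$ and $\|\nabla\psi\|_3\le C\Lambda$;
- $\nu=1$.

Define $S_\psi(r)=r^2\,\mathbb E\big[e^{-r|\Delta|^2}\Delta\cdot(\psi(X)-\psi(X'))\big]$. Symmetrize $\mathbb E[U\cdot\psi(X)]$ and use the integral formula for $w^2$. This gives
$$\int S_\psi\,d\omega=2\mathcal E\sqrt M\,\mathbb E[U\cdot\psi(X)]=\mathcal E(1-\chi)\,\mathbb E[X\cdot\psi(X)]+2\mathcal E\sqrt M\,\mathbb E[V\cdot\psi(X)].\tag{16}$$
The last term is at most $C\ell\sqrt D\,\|\psi(X)-\psi(0)\|$ in absolute value.

Since $r^2ze^{-r|z|^2}=-\frac\pi2\nabla(\varphi_r*\varphi_r)(z)$,
$$S_\psi(r)=-\pi\int\nabla f_r\cdot\varphi_r*(\psi\rho).$$
The bound $|z|^\nu\varphi_r\le Cr^{-\nu/2}\varphi_{r/2}$ gives $|\varphi_r*(\psi\rho)-\psi f_r|\le C\Lambda r^{-\nu/2}f_{r/2}$. Integrating by parts, we find
$$\Big|S_\psi(r)-\frac\pi2\int f_r^2\operatorname{div}\psi\Big|\le C\Lambda r^{-\nu/2}G(r).$$
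Replacing $f_r$ by $f$ costs at most $C\Lambda(r\wedge r_0)^{-1/2}G(r\vee r_0)$. This follows from (9) and Hölder's inequality, using $H^1\subset L^6$ in the first case. Hence, for $1\le r_1\le r_0$,
$$\Big|\int_{r_1}^\infty S_\psi\,d\omega-\frac\pi2\Omega(r_1)\int f^2\operatorname{div}\psi\Big|\le C\Lambda\big(r_1^{-\nu/2}+\ell^{1-3\nu}\big).\tag{17}$$

*Step 2: the bulk.* Let $\nabla\psi\in L^3$. By Morrey's inequality, the first case applies with $\Lambda=C\|\nabla\psi\|_3$. For $r\le1$ we have $|S_\psi(r)|\le C\Lambda r^{4/3}$. Since $\rho$ and $f$ are centered, we may assume $\psi(0)=0$, and then
$$\Big|\mathbb E[X\cdot\psi(X)]-\int x\cdot\psi\,f\Big|\le C\Lambda r_0^{-1/6}=C\Lambda/\ell .$$
Put $\gamma=\mathcal E(1-\chi)/(\pi\Omega(1))\asymp1$. Equations (16) and (17) with $r_1=1$ give
$$\Big|\frac12\int f^2\operatorname{div}\psi-\gamma\int x\cdot\psi\,f\Big|\le C\beta\|\nabla\psi\|_3 .$$
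With $B_\gamma$ in place of $f$ the left side vanishes, because $\nabla(B_\gamma^2/2)=-\gamma xB_\gamma$.

Let $\zeta=f-B_\gamma$, and choose $\psi=\frac{x}{2\pi|x|^2}*\zeta$. Then $\operatorname{div}\psi=\zeta$, and $\|\nabla\psi\|_3\le C\|\zeta\|_3$ by the Calderón–Zygmund inequality. Symmetrization gives $\int x\cdot\psi\,\zeta=\frac1{4\pi}(\int\zeta)^2=0$. Subtracting the relations for $f$ and $B_\gamma$ therefore yields
$$\int(f+B_\gamma)\zeta^2\le C\beta\|\zeta\|_3 .$$
Since $|\zeta|\le f+B_\gamma$, we conclude that $\|\zeta\|_3^2\le C\beta$ and $\int(f+B_\gamma)\zeta^2\le C\beta^{3/2}$.

Let $R=R_\gamma\asymp1$, $a=\beta^{3/8}$ and $\Theta=\int|x|(|x|-R)_+f$. We bound $\int\zeta^2$ on three regions.

- On $|x|\le R-a$ we have $B_\gamma\ge ca$, so the integral is at most $C\beta^{3/2}/a$.
- On $||x|-R|\le a$, Hölder's inequality gives the bound $C\beta a^{1/3}$.
- On $|x|\ge R+a$ we have $\zeta=f$, and $\int f^2\le(\int f^3\int f)^{1/2}\le C(\beta^{3/2}\Theta/a)^{1/2}$.

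Thus
$$\|\zeta\|_2^2\le C\beta^{9/8}+C(\beta^{9/8}\Theta)^{1/2}.\tag{18}$$

*Step 3: the tail.* Take $\psi(x)=x(1-R/|x|)_+$. This field is 1-Lipschitz and vanishes on the support of $B_\gamma$. Let $\Theta'=\mathbb E[X\cdot\psi(X)]$. Then
$$|\Theta-\Theta'|\le C\ell^{-3},\qquad\|\psi(X)\|^2\le\Theta',\qquad\mathbb E|\psi(X)|\le\Theta'/R,\qquad\int f^2\operatorname{div}\psi\le2\|\zeta\|_2^2 .$$
For $r\le r_1=\sqrt\ell$, use $|S_\psi(r)|\le Cr^{3/2}\mathbb E|\psi(X)|$. For $r\ge r_1$, use (17) with $\nu=1$. Dividing (16) by $\ell$ gives
$$c\Theta'\le C\|\zeta\|_2^2+C\ell^{-1/4}\Theta'+C\ell^{-5/4}+C\sqrt{D\Theta'} .$$
Hence $\Theta\le C\|\zeta\|_2^2+C\beta^{5/4}$. Together with (18), this gives $\Theta+\|\zeta\|_2^2\le C\beta^{9/8}$.

*Step 4: conclusion.* We have $\int|x|^2f\ge1$ and $(|x|^2-R^2)_+\le2|x|(|x|-R)_+$. So (12) gives
$$\|f\|_2^2\le2\sqrt{b\gamma}-\gamma+C\beta^{9/8}\le b+C\beta^{9/8}.$$
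Thus $\lambda-1\le C\beta^{9/8}$, and $\delta\le C\beta^{9/16}$ by (14). The second bound of Lemma 8 finishes the proof, since $\ell^{-1}\log\ell\le C\beta^{9/16}$. ∎

### B.3 Proof of Theorem 3

All quantities are now evaluated at $\bar Y_t$, and constants depend only on $K$.

*Step 1: the entropy bound.* Liouville's formula for the Jacobian of $\Phi_t$ gives
$$H(\bar Y_t)=H(\bar Y_0)-\int_0^t\frac{\mathcal I}M\,dt'.\tag{19}$$
Gaussians minimize $H$ at fixed variance, so $H(\bar Y_t)\ge-\log(\pi eM)$. Since $M\le K+t$, we get $\int_0^t\mathcal I/M\le C\log t$ for $t\ge2$.

*Step 2: growth.* Fix a large $t$, and apply (11) at each earlier time with $r=M\log^2t/t$. Step 1 gives $\int_0^t\chi\le Ct/\log t$. Since $\dot M=1-\chi$,
$$M=t\big(1+O(1/\log t)\big).\tag{20}$$
We may therefore take $\ell=\log t$, and we use $\ell$ as the time variable. Step 1 becomes
$$\int_L^{2L}\mathcal I\,d\ell\le CL\qquad\text{for large }L.\tag{21}$$

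*Step 3: near monotonicity.* We have $\frac d{dt}\log Z=-4\|U\|^2=-\dot M^2/M-4\|V\|^2$. With (13), this gives $\dot{\mathcal F}=\big((\chi-\chi_*)\dot M-4D\big)/M$. Since $0\le\dot M\le1$, for large $\ell$ we obtain
$$\frac{d\mathcal F}{d\ell}\le2(\chi-\chi_*)_+-2D.\tag{22}$$
Put
$$\mathcal T(L)=\int_L^\infty D\,d\ell,\qquad\mathcal R(L)=\int_L^\infty(\chi-\chi_*)_+\,d\ell .$$
By (15) and (21), $\mathcal R(L)\le C\log L/L$. By (14) and (15), $\mathcal F\ge-C\log\ell/\ell$. At a fixed large time, $\mathcal F\le C$ because $Z\le1$. Integrating (22) from that time shows that $\mathcal F$ and $\mathcal T$ are bounded.

*Step 4: bootstrap.* By (21) and Markov's inequality, $[L,2L]$ contains a time at which $\mathcal I\le C$ and $D\le3\mathcal T(L)/L$. For large $L$, Lemma 9 applies at that time. Integrating (22) from there gives
$$\mathcal T(2L)+\sup_{\ell\ge2L}\mathcal F_+\le C\Big[\big(\mathcal T(L)/L\big)^{9/16}+L^{-9/8}+\mathcal R(L)\Big].\tag{23}$$
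A first application gives $\mathcal F\le C\ell^{-9/16}$. Then (14) and (15) give $\delta\le C\ell^{-9/32}$. Lemma 8 and (21) now improve the bound on $\mathcal R$ to $\mathcal R(L)\le CL^{-9/8}$.

Consequently, (23) turns a bound $\mathcal T(L)\le CL^{-x}$ into the same bound with exponent $\min\{9(1+x)/16,\,9/8\}$. Starting from $x=0$, the exponents are $9/16$, then $225/256$, then a number above 1, and then $9/8$. So $\mathcal T(L)\le CL^{-9/8}$.

*Step 5: convergence.* The normalized map $X=\bar Y_t/\sqrt M$ satisfies $\dot X=V/\sqrt M$. Hence $\|dX/d\ell\|\le2\sqrt D$. By Cauchy–Schwarz,
$$\int_L^\infty\sqrt D\,d\ell\le\sum_{j\ge0}\big(2^jL\,\mathcal T(2^jL)\big)^{1/2}\le CL^{-1/16}.$$
So $X$ converges in $L^2$ at rate $\ell^{-1/16}$. Its limit is a function of $\bar Y_0$, which we write as $\sqrt3\,\Psi(\bar Y_0)$. Since $\delta\to0$, the limit has density $B_b$.

With (20), this proves the first claim for large $t$. Enlarging $C_K$ covers all $t\ge2$. The asymptotics of $Z$ follow from $\mathcal F\to0$ and (13).

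If the initial law is rotation invariant, uniqueness shows that the fields $u_{\bar Y_t}$ are radial. Then $\Phi_t$ preserves each ray and the order of points on it. So $\Psi$ is the nondecreasing radial map onto $\mathfrak B$. Formula (5) follows from $\mathfrak B(|x|>r)=(1-r^2)^2$. ∎

### B.4 Proof of Theorem 4

Let $t_*=\log(1/s)$. We have $\operatorname{div}g=2(1-|z|^2)w^3\ge2-8|z|^2$. Since $\mathcal I\ge0$ and $Z\le1$, it follows that $\mathcal I/M\ge2-16M$. As $M\le s^2e^{2t}$, equation (19) gives
$$H(\bar Y_{t_*})\le H(\bar Y_0)-2t_*+8=H(\bar Y_0/s)+8,\qquad M(\bar Y_{t_*})\le1 .$$
Apply Theorem 3 to $\bar Y_{t_*}$, for a further time $T$.

For large $C_1$, Theorem 2 shows that $\|Y^{(k)}-\bar Y_{t_k}\|$ and $A(Y^{(k)})$ are at most $T^{-2}$, and $1/n\le\varepsilon\le T^{-2}$ as well. This proves the first claim. Since $w$ is 1-Lipschitz, $|Z(Y^{(k)})-Z(\bar Y_{t_k})|\le2T^{-2}$. Now (6) follows from (2). ∎

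## Appendix C. Analysis of the Two Applications

### C.1 Proof of Corollary 6

By Gibbs' variational principle, $p_{\cdot|i}$ minimizes $\sum_j\pi_j|X_i-X_j|^2$ among distributions $\pi$ on $\{j\ne i\}$ with Shannon entropy at least $\log\kappa$. Partition the indices into groups $\Gamma$ of size at least $\kappa+1$. Comparing with the uniform distribution on the other members of each group gives
$$\delta_n\le\frac1n\sum_\Gamma\frac1{|\Gamma|-1}\sum_{i,j\in\Gamma}|X_i-X_j|^2.\tag{24}$$
Given $\epsilon>0$, choose a finite partition of $\mathbb R^p$ into cells of positive probability, with mean within-cell variance below $\epsilon$. Eventually each cell holds at least $\kappa+1$ points. By the law of large numbers, the right side of (24) then has limit at most $2\epsilon$. Hence $\delta_n\to0$.

For bounded support, order the points along a $1/p$-Hölder space-filling curve. Form consecutive groups of size comparable to $\kappa$. The lengths of their parameter intervals sum to at most 1, so (24) and Jensen's inequality give $\delta_n\le C(\kappa/n)^{2/p}$.

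Now let $\bar Y_0$ have law $\mu_0$ and be optimally coupled with $Y^{(0)}$. Since $A(Y^{(0)})\le C\delta_n$, the quantity (4) with $s=1$ tends to zero in probability. Theorem 2 gives $\|Y^{(k)}-\Phi_t(\bar Y_0)\|\to0$. As $\Phi_t$ is Lipschitz, $\bar Y_0$ may be replaced by $Y^{(0)}$. The last assertion is Theorem 3. ∎

### C.2 Proof of Corollary 7

*Linearization.* A centered map has squared diameter at most $4nM$. When $nM$ is small, $1-w_{ij}$ and $n(n-1)q_{ij}w_{ij}-1$ are both $O(nM)$. By (T1), one exaggerated step therefore differs from its linear part by $O(n\|Y\|^3)$. The first $K_0$ powers of the linear part have norm at most $e^2$. Induction and (R1) give
$$\|Y^{(K_0)}-\mathbf WY^{(0)}\|=O_P(K_0n\sigma^3)=o_P(\sigma n^{-2}).\tag{25}$$

Since $\|\mathbf L\|\ge1$, we have $K_0\ge S\to\infty$. For $j\ge2$, the eigenvalue of $\mathbf W$ corresponding to $\lambda_j$ lies in $[0,e^{2-S\lambda_j}]$, and it is at least $1/4$ if $S\lambda_j\le1$. By (R2), $\bar d^{\,2}=2\operatorname{tr}\mathbf W^2/n\ge1/(8n)$. Splitting the spectrum at $\log n/S$ gives
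$$\sum_{i,j}p_{ij}d_{ij}^2=\frac{\operatorname{tr}(\mathbf L\mathbf W^2)}{\operatorname{tr}\mathbf W^2}\le\frac{\log n}S+\frac Cn=o(1/\log n).$$

*The hypotheses of Theorem 4.* Let $\xi=\mathbf WY^{(0)}/(\sigma\bar d)$. Over the initialization, $\xi_i-\xi_j\sim N(0,d_{ij}^2I)$. Also $\|\xi\|^2$ is a weighted chi-square variable with mean 1, so its Laplace transform at $x$ is at most $(1+2x)^{-1/2}$. Thus $\|\xi\|$ and $1/\|\xi\|$ are $O_P(1)$. With (25) and $\|\mathbf L\|\le n$, we obtain
$$\log(1/s)=O_P(\log n),\qquad A(Y^{(K_0)})=o_P(s^2/\log n).$$

Let $\bar\xi=\xi+\vartheta_n\mathsf N$, where $\mathsf N$ is an independent standard Gaussian vector, and let $f$ be the density of $\bar\xi$. The mean of $\|f\|_2^2$ over the initialization is
$$n^{-2}\sum_{i,j}\frac1{2\pi(d_{ij}^2+2\vartheta_n^2)}=O(1).$$
By Jensen's inequality, $H(\bar\xi)\le\log\|f\|_2^2$.

Relabel iterate $K_0$ as iterate 0, and take $\bar Y_0=s\bar\xi/\|\bar\xi\|$. Then $H(\bar Y_0/s)$ is bounded above in probability. For fixed $T$, the quantity (4) tends to zero in probability. Theorem 4 gives (7).

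*Case (a).* Up to an error $O(n^{-10})$, the operator $\mathbf W$ is a multiple, between 1 and $e^2$, of the projection onto centered vectors that are constant on components. So $d_{ij}\asymp1$ except on a fraction $O(1/R)$ of the pairs. Condition (R3) holds with $\vartheta_n^2=1/R$.

*Case (b).* By transitivity, each $\xi_i$ has law $N(0,I/2)$, and the correlation of $\xi_i$ and $\xi_j$ is $c_{ij}=1-d_{ij}^2$. The eigenvalue bounds give $\operatorname{tr}\mathbf W^2\to\infty$, and hence
$$n^{-2}\sum_{i,j}c_{ij}^2=\frac{\operatorname{tr}\mathbf W^4}{(\operatorname{tr}\mathbf W^2)^2}\to0 .$$
Taking $\vartheta_n^2$ equal to this quantity proves (R3).

For square-integrable $F$, the Hermite expansion gives $|\operatorname{Cov}(F(\xi_i),F(\xi_j))|\le|c_{ij}|\operatorname{Var}F(\xi_i)$. So on each set of the partition, the empirical law of $\xi$ converges in $W_2$, in probability, to $N(0,I/2)$. We may therefore choose $\bar Y_0$, within $o_P(s)$ of $Y^{(K_0)}$, to have law $N(0,s^2I/2)$ conditionally on $\iota$ lying in each set. Then $\Psi(\bar Y_0)$ has law $\mathfrak B$ conditionally on each set, and Theorem 4 gives the last claim. ∎
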